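# The Exact Parameter Range for Uniqueness and Convergence of MultiVCRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the restart parameters in $(0,1)$ for which the MultiVCRank equations always have a unique solution and their iteration always converges. Li, Ye and Ng proved both properties for irreducible tensors when every parameter exceeds $1/2$. We show that each property holds for all non-negative tensors and queries if and only if $\alpha\ge 2(1-\alpha)(1-\beta)$ for MultiVCRankI, and if and only if $\frac1{2-\alpha}+\frac1{2-\beta}+\frac1{2-\gamma}\ge2$ for MultiVCRankII. Within this range, we find the exact worst-case error after each iteration. At every parameter point outside it, we construct instances with arbitrarily many attracting solutions, and instances with one solution on which the iteration fails to converge from almost every start. These instances have strictly positive Gaussian-kernel tensors and strictly positive queries, with sizes and feature dimensions that may depend on the parameters. Near the boundary of the range, we determine within a factor of two how many images a Gaussian hypergraph needs in order to have several solutions. We also prove uniqueness and convergence beyond the range for sufficiently sparse hypergraphs with sufficiently diffuse queries.

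## I. INTRODUCTION

Region-based image retrieval describes an image by the visual concepts that it contains. The MultiVCRank scheme of Li, Ye and Ng [1] stores the Gaussian affinity of two images within a concept in a third-order tensor. Given a query, it scores images and concepts by iterating a system of quadratic equations. The ranking is independent of the initialization when this system has one solution and the iteration always reaches it.

Theorems 1 and 2 of [1] guarantee this when the tensor is irreducible and all restart parameters exceed $1/2$. The experiments in [1] also show convergence for other parameters, which raises the question of the true range. Counterexamples for general stochastic tensors do not answer it. In MultiVCRank, all transition tensors are normalizations of a single tensor, whose slices are symmetric positive semidefinite kernel matrices, and the query vectors are positive. Any of these features might enlarge the range.

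We settle the question for both versions of the scheme. One polynomial $\Lambda$ in the parameters governs the answer.

- If $\Lambda\le1$, uniqueness and global convergence hold without irreducibility. The worst-case error is geometric for $\Lambda<1$ and has order $1/t$ after $t$ steps for $\Lambda=1$.
- If $\Lambda>1$, uniqueness fails for some positive Gaussian instances. Convergence fails on others, even though their solution is unique.
- For each parameter point with $\Lambda>1$, there is an explicit number $\mu$ such that Gaussian hypergraphs with at most $\mu$ images still have a unique solution, while $\max\{9,2\lfloor\mu\rfloor+1\}$ images suffice for a counterexample.

Section II discusses earlier work. Section III states the results, Section IV gives examples, and Section V concludes. All proofs are in the appendices.

## II. RELATED WORK

We first discuss the ranking models, and then the mathematical ideas on which our analysis builds.

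### A. MultiRank, HAR and MultiVCRank

MultiRank [2] and HAR [3] introduced coupled equations obtained by normalizing one tensor along several modes. MultiVCRank [1] applies them to image hypergraphs. Although its convergence theorem assumes $\alpha,\beta,\gamma>1/2$, the contraction estimate in [1, Appendix B] only needs each pairwise sum of these parameters to exceed $1$. Our range strictly contains this larger region too.

### B. Multilinear PageRank and Ergodicity Coefficients

Li and Ng [4] studied the single equation $x=\mathcal Pxx$. Gleich, Lim and Yu [5] added restarts and proved uniqueness and convergence, in order three, for restart probability above $1/2$. Li et al. [6] and Fasino and Tudisco [7] obtained finer conditions that depend on the tensor. The number $\theta$ in our Lemma 1 bounds a coefficient of the type $\mathcal T_L$ in [7].

Positive stochastic tensors with several stationary vectors or a non-convergent iteration are known; see the examples of Chang and Zhang and of Saburov discussed in [7, Section 3.1]. Our examples must in addition have the Gaussian hypergraph structure, and must exist at every parameter point beyond the threshold.

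### C. Perron Weights and Branching Processes

Gautier, Tudisco and Hein [8] and Arrigo and Tudisco [9] use the Perron vector of a small matrix to combine contraction estimates for several blocks. Recursive distributional equations whose underlying branching tree is almost surely finite have a unique attracting solution; see Aldous and Bandyopadhyay [10] and Mach, Sturm and Swart [11]. Our proof that $\Lambda\le1$ is sufficient adapts these two ideas.

The main work lies in the converse statements. Their constructions use two classical mechanisms: competitive exclusion, and an odd ring of inverting gates. The instability of the gate at the golden ratio is familiar from minimax trees [12].

## III. THE PARAMETER RANGE OF MULTIVCRANK

### A. Problem Definition

Let $\Gamma_m$ be the set of probability vectors in $\mathbb R^m$. Let $\mathcal T=[t_{ijk}]$ be a non-negative $m\times m\times n$ tensor with $m\ge2$. Normalizing its fibers along the first, second and third index gives $\mathcal T^{(1)},\mathcal T^{(2)},\mathcal T^{(3)}$. As in [1], a zero fiber is replaced by the uniform distribution.

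Fix query vectors $o\in\Gamma_m$, $r\in\Gamma_n$ and parameters $\alpha,\beta,\gamma\in(0,1)$. MultiVCRankI seeks probability vectors satisfying

$$x=(1-\alpha)\mathcal T^{(1)}xz+\alpha o,\qquad z=(1-\beta)\mathcal T^{(3)}xx+\beta r. \tag{1}$$

MultiVCRankII seeks probability vectors satisfying

$$\begin{aligned}x&=(1-\alpha)\mathcal T^{(1)}yz+\alpha o,\\ y&=(1-\beta)\mathcal T^{(2)}xz+\beta o,\\ z&=(1-\gamma)\mathcal T^{(3)}xy+\gamma r.\end{aligned} \tag{2}$$

Each product sums over the two indices that are not normalized. For either model, let $\Phi$ denote the right-hand side. *The iteration* is the simultaneous update $w_t=\Phi(w_{t-1})$ analyzed in [1], started at probability vectors.

A solution exists by Brouwer's theorem, and every solution is positive if $o$ and $r$ are. A solution is *attracting* if the Jacobian of $\Phi$ there has spectral radius below $1$. Jacobians and Lebesgue measure refer to the affine hull of the product of simplices.

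A *hypergraph tensor* is a tensor of the form used in [1]:

$$t_{ijk}=\begin{cases}\exp\left(-\|g(i,k)-g(j,k)\|_2^2/2\sigma^2\right),& i,j\in E_k,\\0,&\text{otherwise.}\end{cases}$$

Here $E_k$ is the set of images containing concept $k$, and the features $g(i,k)$ lie in a Euclidean space of any finite dimension. A *positive Gaussian instance* consists of positive queries $o,r$ and a hypergraph tensor in which every $E_k$ contains all images. Its tensor is positive, hence irreducible.

To treat both models together, put

$$(a,b,c)=\begin{cases}(1-\alpha,\,1-\alpha,\,1-\beta)&\text{for (1)},\\(1-\alpha,\,1-\beta,\,1-\gamma)&\text{for (2)}.\end{cases}$$

We write a state of (1) as $(x,x,z)$. Thus (1) is the restriction to $x=y$ of a three-block system whose second block is $b\,\mathcal T^{(1)}xz+(1-b)o$. For hypergraph tensors, $\mathcal T^{(1)}xz=\mathcal T^{(2)}xz$ by symmetry.

### B. Uniqueness of Association and Relevance Scores

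Define

$$\Lambda(\theta)=ab+\theta c(a+b+2ab),\qquad \Lambda=\Lambda(1).$$

Direct expansion shows that $\Lambda\le1$ is equivalent to

$$\alpha\ge2(1-\alpha)(1-\beta)\ \text{ for (1)},\qquad \frac1{2-\alpha}+\frac1{2-\beta}+\frac1{2-\gamma}\ge2\ \text{ for (2)}.$$

When $\Lambda>1$, put

$$\mu=\frac{c(a+b+2ab)}{\Lambda-1},\qquad\text{so that}\qquad \Lambda(1-1/m)\le1\iff m\le\mu. \tag{3}$$

**Theorem 1:** The following statements hold for each of (1) and (2).

1. If $\Lambda\le1$, the solution is unique for every non-negative tensor and all queries.
2. If $\Lambda>1$, the solution is unique for every hypergraph tensor with $m\le\mu$ and all queries.
3. If $\Lambda>1$ and $q\ge2$, there is a positive Gaussian instance with $m=q\max\{4,\lfloor\mu\rfloor\}+1$ images that has at least $q$ attracting solutions. No two of these $q$ solutions rank the images in the same order.

Appendix A contains the proof.

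For $\Lambda>1$, let $m^*$ be the least number of images for which some hypergraph tensor and queries give several solutions, with no limit on the number of concepts. Theorem 1 gives

$$\lfloor\mu\rfloor+1\le m^*\le\max\{9,\,2\lfloor\mu\rfloor+1\}.$$

These bounds are within a factor of two when $\mu\ge4$. Moreover, $\mu\to\infty$ as the parameters approach any point with $\Lambda=1$.

### C. Convergence of the Algorithms

Let $\delta(u,u')=\frac12\|u-u'\|_1$, and measure the difference of two states by the vector

$$d(w,w')=\big(\delta(x,x'),\,\delta(y,y'),\,\delta(z,z')\big).$$

Vector inequalities are entrywise. For $0<\theta\le1$ and $d\in[0,1]^3$, define

$$M_\theta=\begin{pmatrix}0&a&a\theta\\b&0&b\theta\\c&c&0\end{pmatrix},\qquad G_\theta(d)=M_\theta d-\begin{pmatrix}a\theta d_2d_3\\b\theta d_1d_3\\c\,d_1d_2\end{pmatrix}.$$

The spectral radius $\rho_\theta$ of $M_\theta$ is the unique positive root of

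$$\rho^3=(ab+\theta ac+\theta bc)\rho+2\theta abc.$$

Hence $\rho_\theta-1$ and $\Lambda(\theta)-1$ have the same sign. Set $D_0=(1,1,1)$ and $D_{t+1}=G_\theta(D_t)$.

**Theorem 2:** Take $\theta=1$ for an arbitrary non-negative tensor, or $\theta=1-1/m$ for a hypergraph tensor. If $\Lambda(\theta)\le1$, the iteration for either model converges from every start to the unique solution $w^*$, and

$$d(w_t,w^*)\le D_t.$$

Each entry of $D_t$ is $\Theta(\rho_\theta^t)$ if $\Lambda(\theta)<1$, and $\Theta(1/t)$ if $\Lambda(\theta)=1$. The constants depend only on $a,b,c,\theta$. For $\theta=1$ the bound is exact: for every $t$, the entrywise supremum of $d(w_t,w^*)$ over all positive Gaussian instances and all starts equals $D_t$.

Appendix B contains the proof. Beyond the threshold, even uniqueness does not ensure that a randomly initialized iteration converges.

**Theorem 3:** If $\Lambda>1$, then for either model there is a positive Gaussian instance that has exactly one solution and on which the iteration fails to converge from Lebesgue-almost every start.

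Appendix C contains the proof. By Theorems 1–3, the condition $\Lambda\le1$ is necessary and sufficient for uniqueness on all instances, and also for convergence on all instances. This is true whether we admit all non-negative tensors, only irreducible tensors, or only positive Gaussian instances.

### D. Sparse Hypergraphs

Any guarantee for $\Lambda>1$ must therefore use information about the data. Size is one such piece of information, and sparsity is another. Let $N_i$ be the union of the hyperedges containing image $i$, and write $o(S)=\sum_{j\in S}o_j$.

**Theorem 4:** Let $\mathcal T$ be a hypergraph tensor with $|N_i|\le\eta m$ and $o(N_i)\le\eta$ for all $i$. Put $\alpha_*=\alpha$ for (1) and $\alpha_*=\min\{\alpha,\beta\}$ for (2). If $\alpha_*^3\ge4\eta^2$, then the solution is unique and the iteration converges to it geometrically from every start. The restart parameter of the $z$-equation may be any number in $(0,1)$.

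Appendix D contains the proof.

## IV. EXAMPLES

The numbers in this section are evaluations of the formulas above.

### A. Inside the Range

For MultiVCRankI, the admissible part of the unit square has area $\frac12\ln3\approx0.549$, compared with $1/4$ in [1]. Every $\beta$ is admissible once $\alpha\ge2/3$.

For MultiVCRankII, every $\alpha$ is admissible once $\beta,\gamma\ge2/3$. At $(\alpha,\beta,\gamma)=(0.3,0.3,0.9)$, the factor in [1, Appendix B] is $1.4$ and gives no conclusion. Theorem 2 gives the exact worst-case rate $\rho_1\approx0.862$.

### B. Outside the Range

When all restart parameters are equal, Theorem 1 gives the following values for both models.

| Common parameter | $\mu$ | Unique for all hypergraph tensors with | Positive Gaussian counterexample with |
|---|---|---|---|
| 0.499 | 167.2 | $m\le167$ | $m=335$ |
| 0.49 | 17.2 | $m\le17$ | $m=35$ |
| 0.45 | 3.9 | $m\le3$ | $m=9$ |

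If every $N_i$ holds at most one percent of the images and of the query mass, Theorem 4 applies whenever $\alpha_*\ge0.074$.

## V. CONCLUDING REMARKS

We have replaced the sufficient condition of [1] by the necessary and sufficient condition $\Lambda\le1$, and found the worst-case error throughout that range. Positivity and the Gaussian structure do not enlarge the range uniformly in the database size, although small or sparse hypergraphs admit more parameters.

Two questions remain open. The first is the exact value of $m^*$. The second is the exact range when the number of concepts or the feature dimension is fixed, since our counterexamples allow both to grow.

## APPENDIX A
## PROOF OF THEOREM 1

### A. A Comparison Inequality

The map $G_\theta$ is order-preserving and sends $[0,1]^3$ into itself. Every nonzero fixed point is positive: $d_1+d_2>0$ forces $d_3>0$, and $d_3>0$ forces $d_1,d_2>0$.

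**Lemma 1:** With $\theta$ chosen as in Theorem 2, we have $d(\Phi(w),\Phi(w'))\le G_\theta(d(w,w'))$. If $\Lambda(\theta)\le1$, then $D_t\to0$.

*Proof.* For fixed $j$, any two fibers $\mathcal T^{(1)}_{\cdot jk}$ and $\mathcal T^{(1)}_{\cdot jk'}$ are at $\delta$-distance at most $\theta$. This is trivial for $\theta=1$. For a hypergraph tensor, $t_{jjk}\ge t_{ijk}$ for all $i$. Both fibers therefore give mass at least $1/m$ to $j$, including when they replace zero fibers.

Write $d=d(w,w')$. Take a coupling $(J,J')$ of $y,y'$ with $\Pr(J\ne J')=d_2$. Independently, take a coupling $(K,K')$ of $z,z'$ with $\Pr(K\ne K')=d_3$. By convexity,

$$\delta(\mathcal T^{(1)}yz,\mathcal T^{(1)}y'z')\le\mathbb E\,\delta(\mathcal T^{(1)}_{\cdot JK},\mathcal T^{(1)}_{\cdot J'K'})\le d_2+\theta(1-d_2)d_3.$$

The same argument applies to the second block, and to the third with $1$ in place of $\theta$. This proves the inequality.

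The sequence $D_t$ decreases to a fixed point $D$ of $G_\theta$. If $D\neq0$, then $D>0$, so $D=G_\theta(D)<M_\theta D$. Multiplying by a positive left Perron vector gives $\rho_\theta>1$. Hence $D=0$ when $\Lambda(\theta)\le1$. ∎

By Lemma 1, two solutions satisfy $d(w,w')\le D_t$ for all $t$. Together with (3), this proves parts 1 and 2.

We also need the positive fixed points of $G_1$. Let $G^{[h]}$ denote $G_1$ with $c$ replaced by $h$. For $0<Z\le1$, define

$$X=\frac{aZ(1+b(1-Z))}{1-ab(1-Z)^2},\quad Y=\frac{bZ(1+a(1-Z))}{1-ab(1-Z)^2},\quad h(Z)=\frac Z{X+Y-XY}. \tag{4}$$

These formulas solve $X=a(Y+Z-YZ)$ and $Y=b(X+Z-XZ)$, with $X,Y\in(0,1)$. Thus $p=(X,Y,Z)$ is a fixed point of $G^{[h(Z)]}$. As $Z\to0$,

$$\frac pZ\to p_0=\left(\frac{a(1+b)}{1-ab},\frac{b(1+a)}{1-ab},1\right),\qquad h(Z)\to h_0=\frac{1-ab}{a+b+2ab}. \tag{5}$$

Note that $\Lambda(\theta)>1$ is equivalent to $\theta c>h_0$.

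**Lemma 2:** The Jacobian of $G^{[h(Z)]}$ at $p$ has spectral radius below $1$. If $\Lambda>1$, then $G_1$ has exactly one nonzero fixed point in $[0,1]^3$, and it lies in $(0,1)^3$.

*Proof.* The Jacobian is non-negative and maps the positive vector $p$ to $p-(aYZ,bXZ,h(Z)XY)<p$. This proves the first claim.

If $\Lambda>1$, then $h_0<c<1<h(1)$, so $h(Z)=c$ for some $Z\in(0,1)$. Suppose that $p,p'$ are distinct positive fixed points. After exchanging them if necessary, $u=\min_i p_i/p_i'<1$. Then $p=G_1(p)\ge G_1(up')>uG_1(p')=up'$, contradicting the definition of $u$. ∎

### B. A Family of Positive Gaussian Instances

Rescale the features so that $2\sigma^2=1$. Take an image $0$ and classes $C_1,\dots,C_q$ of $s$ images each. Take concepts $1,\dots,q$ and $N$ further *background* concepts.

Choose $0<\tau<N$, $\varepsilon\in(0,1)$, and weights $B^k_{ll'}=B^k_{l'l}\in(0,1]$ for $1\le k,l,l'\le q$. Put $A^k_{ll}=B^k_{ll}$, and $A^k_{ll'}=\varepsilon B^k_{ll'}$ for $l\ne l'$. Set all entries $t_{iik}$ to $1$. In a background slice, set all other entries to $\tau/N$. For $1\le k\le q$ and distinct images $i\in C_l$, $j\in C_{l'}$, set

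$$t_{ijk}=A^k_{ll'},\qquad t_{i0k}=t_{0ik}=A^k_{lk}\big/\sqrt{A^k_{kk}}.$$

*For fixed weights and sufficiently small $\varepsilon$, this is a hypergraph tensor.* A background slice is realized by a regular simplex. For slice $k$, put $R_l^2=-\frac12\log A^k_{ll}$ and choose points $P_1,\dots,P_q$ with

$$\|P_l-P_{l'}\|^2=-\log A^k_{ll'}-R_l^2-R_{l'}^2=\log(1/\varepsilon)+O(1)\qquad(l\ne l').$$

Such points exist, because the required Gram matrix of the vectors $P_l-P_1$, $l\ge2$, is $\frac12\log(1/\varepsilon)(I+\mathbf 1\mathbf 1^T)+O(1)$ and hence positive definite. Take orthonormal vectors $f_i$ orthogonal to all $P_l$. The features $g(0,k)=P_k$ and $g(i,k)=P_l+R_lf_i$ for $i\in C_l$ give the stated entries.

Call an image vector *balanced* if it is constant on each class. Call a concept vector balanced if it is constant on the background concepts. We use positive balanced queries. Let $\Pi$ be the projection that averages over these groups.

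Each matrix $y\mapsto\mathcal T^{(1)}yz$ commutes with permutations within classes, and $\mathcal T^{(3)}xy$ is always balanced. Therefore

$$(I-\Pi)\Phi(w)=\big(a\,\mathcal T^{(1)}(y-\Pi y)z,\ b\,\mathcal T^{(1)}(x-\Pi x)z,\ 0\big). \tag{6}$$

Use the maximum of the three block $1$-norms. By (6), one step multiplies the norm of $(I-\Pi)w$ by at most $\max\{a,b\}<1$. So balanced states form an invariant set, and every solution is balanced. Differentiating (6) at a balanced state shows that the Jacobian, modulo balanced directions, also has norm at most $\max\{a,b\}$.

We call the restriction of $\Phi$ to balanced states the *reduced map*. Its fixed points are exactly the solutions, and its attracting fixed points are attracting solutions. We use as coordinates the class masses $x_l,y_l$ and the concept masses $z_l$, $1\le l\le q$. The masses $x_0,y_0$ of image $0$ and the total background mass $z_0$ are determined by normalization. The reduced map is a quadratic self-map of $\Gamma_{q+1}^3$. Write $\hat x=(x_1,\dots,x_q)$, and similarly $\hat y,\hat z$.

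**Lemma 3:** Each of the following maps is a coefficientwise limit of reduced maps of positive Gaussian instances in this family.

(i) For fixed $s$, $\theta=s/(s+1)$ and $\kappa\in(0,1)$, the map $F$ given by

$$\begin{aligned}x_l^+&=a[y_l(1-z_l)+\theta(y_0+y_l)z_l],\\ y_l^+&=b[x_l(1-z_l)+\theta(x_0+x_l)z_l],\\ z_l^+&=\kappa c[x_ly_0+x_0y_l+(1-1/s)x_ly_l].\end{aligned}$$

The approximating instances have $qs+1$ images.

(ii) For $\eta\in[0,1]$ and any symmetric bilinear map $\psi$ with $\psi(\Gamma_q\times\Gamma_q)\subset\Gamma_q$, the map $H_\eta$ given by

$$\begin{aligned}\hat x^+&=a[\hat y+y_0\hat z],\qquad \hat y^+=b[\hat x+x_0\hat z],\\ \hat z^+&=c[y_0\hat x+x_0\hat y+\psi(\hat x,\hat y)]+(1-c)\eta e_1,\end{aligned}$$

where $e_l$ denotes the $l$-th coordinate vector.

*Proof.* In both cases, let $o$ concentrate on image $0$. Let $r$ concentrate on the background, except for a limiting mass $\eta$ on concept $1$ in (ii). We will have $N\to\infty$ and $s\tau/N\to0$. In the limit, $\mathcal T^{(1)}$ then leaves an image unchanged under a background concept. Also, $\mathcal T^{(3)}$ sends a pair $(i,i)$ to the background, since that fiber is uniform on $N+q$ concepts.

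(i) Fix $\tau=(1-\kappa)/\kappa$. Put $B^k_{kk}=1$ and let all other weights tend to $0$, choosing $\varepsilon$ small enough at each stage. Let $N\to\infty$.

In the limit, concept $k$ sends an image of $\{0\}\cup C_k$ to a uniform element of that set, and fixes all other images. This gives the first two formulas. Two distinct images of $\{0\}\cup C_l$ give weight $1$ to concept $l$, total weight $\tau$ to the background, and vanishing weight elsewhere. They select concept $l$ with probability $\kappa$. Images from different classes select the background. Finally, two independent uniform elements of $C_l$ are distinct with probability $1-1/s$. This gives the third formula.

(ii) By approximation, we may assume that all $\psi(e_l,e_{l'})_k$ are positive. Take these numbers as $B^k_{ll'}$. Let $s=N\to\infty$, with $\varepsilon\le s^{-2}$ small enough and $\tau=\varepsilon^2$.

Under concept $k$, image $0$ has total affinity of order $s$ to $C_k$, and $O(1)$ to the rest. An image in $C_l$ has total affinity of order $s$ to $C_l$, and $O(1)$ to the rest. This gives the first two formulas.

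A pair formed by $0$ and an image in $C_l$ gives weight $\sqrt{B^l_{ll}}$ to concept $l$, and total weight $O(\varepsilon)$ to the others. Distinct images in $C_l$ and $C_{l'}$ give concepts $1,\dots,q$ the weights $\psi(e_l,e_{l'})$, multiplied by $\varepsilon$ if $l\ne l'$. The background weight $\varepsilon^2$ is negligible in both cases. Two samples from one class coincide with probability $1/s\to0$. This gives the third formula. ∎

### C. Proof of Part 3

Let $s=\max\{4,\lfloor\mu\rfloor\}$ and $\theta=s/(s+1)$. Since $s+1>\mu$, (3) gives $\theta c>h_0$. Take $p=(X,Y,Z)$ and $h=h(Z)$ from (4), with $Z$ so small that $\kappa=h/(\theta c)<1$.

In the map $F$, substitute $x_l=\theta X_l$, $y_l=\theta Y_l$ and $z_l=Z_l$. Since $(1+1/s)\theta=1$, the restriction of $F$ to states with zero masses for all $l\ge2$ is exactly $G^{[h]}$. Thus $F$ has a fixed point with $(X_1,Y_1,Z_1)=p$ and zero masses for $l\ge2$.

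The Jacobian there is block triangular. The block for $l=1$ has spectral radius below $1$ by Lemma 2. Each block for $l\ge2$ equals

$$K=\operatorname{diag}(a,b,h)\begin{pmatrix}0&1&1-\theta Y\\1&0&1-\theta X\\1-\theta Y&1-\theta X&0\end{pmatrix}.$$

From $p=G^{[h]}(p)$ we get

$$Kp-p=\big(a(1-\theta)YZ,\ b(1-\theta)XZ,\ -h(2\theta-1)XY\big).$$

Let $v$ be the right Perron vector of $K$ with $v_3=1$. The second factor of $K$ is symmetric, so $\ell=(v_1/a,v_2/b,1/h)$ is a left Perron vector. Hence

$$(\rho(K)-1)\,\ell^Tp=XY\left[(1-\theta)\left(\frac{v_1Z}X+\frac{v_2Z}Y\right)-(2\theta-1)\right]. \tag{7}$$

As $Z\to0$, the matrix $K$ tends to $\operatorname{diag}(a,b,h_0)(\mathbf 1\mathbf 1^T-I)$. This matrix is irreducible and fixes $p_0$, so $v\to p_0$. By (5), the bracket in (7) tends to $3-4\theta$, which is negative because $\theta\ge4/5$. Fix $Z$ small enough that $\rho(K)<1$.

The fixed point is now attracting. Permuting the classes gives $q$ attracting fixed points of $F$. Near each one, choose a norm and a small closed ball on which $F$ is a strict contraction. Every sufficiently close reduced map is a contraction of the intersection of that ball with $\Gamma_{q+1}^3$ into itself, with Jacobian of norm below $1$. By Lemma 3(i), some positive Gaussian instance with $qs+1$ images has an attracting solution in each ball.

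If the balls are small enough, the $l$-th solution ranks all of $C_l$ strictly above every other class. The rankings therefore differ. For (1), we have $a=b$ and $X=Y$, so the same argument applies on the invariant set $x=y$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Lemma 1 gives $d(w_t,w^*)\le D_t\to0$.

To obtain the rates, let $v$ be the right Perron vector of $M_\theta$ with largest entry $1$, and write $\rho=\rho_\theta\le1$. There are constants $0<k_1\le k_2$ such that

$$(\rho u-k_2u^2)v\le G_\theta(uv)\le(\rho u-k_1u^2)v\qquad(0\le u\le1).$$

Fix $0<u_0<\min\{1,\rho/k_2\}$. We have $D_0\ge u_0v$, and $D_{t_0}\le u_0v$ for some $t_0$. By monotonicity, it suffices to find the order of the positive sequences $u_{t+1}=\rho u_t-ku_t^2$ for $k=k_1,k_2$.

If $\rho<1$, then $\sum_tu_t<\infty$. Hence $u_t/\rho^t=u_0\prod_{j<t}(1-ku_j/\rho)$ has a positive limit. If $\rho=1$, then $u_t\to0$ and

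$$\frac1{u_{t+1}}-\frac1{u_t}=\frac k{1-ku_t}\to k,$$

so $tu_t\to1/k$. This proves both rates.

For exactness, let $\theta=1$ and apply Lemma 3(ii) with $q=1$ and $\eta=0$. The limit map is $G_1$ acting on $(x_1,y_1,z_1)$. Its only fixed point is $0$, so by compactness the solutions of the approximating instances tend to $0$ in these coordinates. For fixed $t$, their $t$-th iterates from $(1,1,1)$ tend to $D_t$. For balanced states with $q=1$, the entries of $d$ are the absolute differences of these coordinates. Thus $d(w_t,w^*)\to D_t$ along the sequence of instances. When $a=b$, these orbits satisfy $x=y$, which covers (1). ∎

## APPENDIX C
## PROOF OF THEOREM 3

We choose $\psi$ so that $H_0$ has one nonzero fixed point, which is unstable. We then remove the zero fixed point and pass to a Gaussian instance.

*Step 1: The rule $\psi$.* Let $L\ge3$ be odd. Label $q=2L$ classes by a position $j\in\mathbb Z/L\mathbb Z$ and a bit. Given labels at different positions, $\psi$ returns each with probability $1/2$. Given $(j,u)$ and $(j,u')$, it returns $(j+1,1-uu')$.

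For $\pi\in\Gamma_q$, let $S_j$ be the mass at position $j$ and $U_j$ the mass of $(j,1)$. The map $\pi\mapsto\psi(\pi,\pi)$ is

$$S_j^+=S_j(1-S_j)+S_{j-1}^2,\qquad U_j^+=U_j(1-S_j)+S_{j-1}^2-U_{j-1}^2.$$

At a fixed point, $S_j=1/L$ and $LU_j=1-(LU_{j-1})^2$. An odd iterate of $u\mapsto1-u^2$ is decreasing on $[0,1]$, so its only fixed point is $\varphi=(\sqrt5-1)/2$. Thus there is exactly one fixed point $\pi^*$, with $U_j=\varphi/L$.

The Jacobian $J$ at $\pi^*$ is block triangular with circulant blocks. Its eigenvalues are

$$1+\frac{2(\omega-1)}L\quad(\omega^L=1,\ \omega\ne1),\qquad 1-\frac{1+2\varphi\omega}L\quad(\omega^L=1).$$

None equals $1$, because $2\varphi>1$. Taking $\omega=-e^{i\pi/L}$ in the second family gives an eigenvalue $\lambda_L$ with

$$L(\lambda_L-1)\to2\varphi-1>0\qquad(L\to\infty). \tag{8}$$

*Step 2: The fixed points of $H_0$.* Let $p=(X,Y,Z)$ be the total masses of $\hat x,\hat y,\hat z$. Under $H_0$ they evolve by $G_1$. By Lemma 2, at every nonzero fixed point of $H_0$ they equal the unique positive fixed point $p^*$ of $G_1$.

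Put $\xi=\hat x/X$, $\nu=\hat y/Y$ and $\zeta=\hat z/Z$. When $p=p^*$, these evolve by

$$\xi^+=a_1\nu+(1-a_1)\zeta,\quad \nu^+=b_1\xi+(1-b_1)\zeta,\quad \zeta^+=c_1\xi+c_2\nu+c_3\psi(\xi,\nu),$$

where

$$a_1=\frac Y{Y+Z-YZ},\quad b_1=\frac X{X+Z-XZ},\quad (c_1,c_2,c_3)=\frac{(X(1-Y),\,Y(1-X),\,XY)}{X+Y-XY}.$$

These five numbers lie in $(0,1)$ and do not depend on $L$. Also, $c_1+c_2+c_3=1$. At a fixed point, the first two equations force $\xi=\nu=\zeta$, and the third forces $\xi=\pi^*$. Hence $H_0$ has exactly one nonzero fixed point $\bar w$.

In the coordinates $(p,\xi,\nu,\zeta)$, the Jacobian at $\bar w$ is block triangular. The $p$-block has spectral radius below $1$ by Lemma 2. Triangularizing $J$ shows that the remaining eigenvalues are those of

$$W(\lambda)=\begin{pmatrix}0&a_1&1-a_1\\b_1&0&1-b_1\\c_1+c_3\lambda/2&c_2+c_3\lambda/2&0\end{pmatrix},$$

as $\lambda$ runs through the eigenvalues of $J$. A nonzero vector fixed by $W(\lambda)$ has equal entries by the first two rows, and the third row then gives $\lambda=1$. So $1$ is not an eigenvalue of $H_0'(\bar w)$.

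The matrix $W(1)$ is irreducible and row-stochastic. Let $\ell>0$ be its stationary distribution. Its simple eigenvalue $1$ continues to the eigenvalue

$$1+\ell_3c_3(\lambda-1)+O(|\lambda-1|^2)$$

of $W(\lambda)$. By (8), this has modulus above $1$ at $\lambda=\lambda_L$ for large odd $L$. Fix such an $L$.

For (1), $W(\lambda)$ commutes with the exchange of its first two coordinates. The eigenvector of this simple eigenvalue is close to $(1,1,1)$, so it is invariant under the exchange. The instability therefore persists on $x=y$. For that model, all maps below are restricted to $x=y$.

*Step 3: A Gaussian instance with one solution.* Since $\rho_1>1$, a positive left Perron vector $\ell'$ of $M_1$ satisfies $\ell'^TG_1(p)>\ell'^Tp$ for all nonzero $p\ge0$ in some neighborhood of $0$. At a fixed point of $H_\eta$ with $\eta>0$, the masses satisfy

$$p=G_1(p)+(0,0,(1-c)\eta).$$

They must lie outside that neighborhood, which does not depend on $\eta$. By compactness, all fixed points of $H_\eta$ tend to $\bar w$ as $\eta\downarrow0$.

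Because $I-H_0'(\bar w)$ is invertible, there is a ball around $\bar w$ on which $w\mapsto w-H(w)$ is injective for every quadratic map $H$ sufficiently close to $H_0$. By Brouwer's theorem, $H_\eta$ thus has exactly one fixed point for small $\eta>0$. By continuity, its Jacobian there has an eigenvalue of modulus above $1$ and no eigenvalue equal to $1$.

Fix such an $\eta$. The same compactness and injectivity argument gives these properties for every reduced map sufficiently close to $H_\eta$. Lemma 3(ii) now provides a positive Gaussian instance with exactly one solution, at which the reduced Jacobian has an eigenvalue of modulus above $1$.

At the zero state, $H_\eta'=M_1\otimes I_q$, and $\det M_1=2abc\ne0$. We may therefore also require that the reduced Jacobian of our instance be invertible at the zero state.

*Step 4: Convergent starts form a null set.* The background slices are identical, so $\Phi$ depends on the background coordinates of $z$ only through their sum. Merging these coordinates maps orbits of $\Phi$ to orbits of a polynomial map $\Psi$ on $\Gamma_m\times\Gamma_m\times\Gamma_{q+1}$. Merging is a surjective affine map, so the preimage of a null set is null. Any convergent orbit of $\Phi$ tends to the unique solution. It suffices to show that the starts whose $\Psi$-orbits tend to the merged solution $w^*$ form a null set.

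First, $\det\Psi'$ is not identically zero. Consider the state with all mass on image $0$ and the background. On balanced directions, $\Psi'$ is invertible there by Step 3. By (6), it acts modulo these directions as

$$(u_x,u_y)\mapsto\chi\,(au_y,bu_x),\qquad \chi=\frac{1-\tau/N}{1+(m-1)\tau/N}\ne0.$$

Hence the zero set of the polynomial $\det\Psi'$ is null. Off that set, $\Psi$ is a local diffeomorphism. Consequently, preimages of null sets under $\Psi$ are null.

Next, split the tangent space into invariant subspaces $V_+\oplus V_-$ of $\Psi'(w^*)$, corresponding to eigenvalues of modulus above $1$ and at most $1$. By Step 3, $V_+\ne\{0\}$. Choose norms and numbers $1<k_-<k_+$ such that $\Psi'(w^*)$ expands $V_+$ by at least $k_+$ and has norm at most $k_-$ on $V_-$. Use the maximum norm on the sum. On a small ball $U$ around $w^*$, the nonlinear remainder of $\Psi$ has Lipschitz constant $\epsilon<(k_+-k_-)/2$.

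Suppose that the difference $u$ of two distinct points of $U$ satisfies $\|u_+\|\ge\|u_-\|$. Then the difference of their images satisfies the same inequality, and its $V_+$-component is at least $k_+-\epsilon>1$ times as large. The two orbits cannot both remain in $U$.

Let $S$ be the set of points whose whole forward orbit lies in $U$. We have shown that differences of points in $S$ satisfy $\|u_+\|\le\|u_-\|$. Thus $S$ is a Lipschitz graph over a subset of the proper subspace $V_-$, and is null. Every orbit tending to $w^*$ starts in $\bigcup_{t\ge0}\Psi^{-t}(S)$, which is also null. ∎

## APPENDIX D
## PROOF OF THEOREM 4

For a state $w$, put $f(w)=\max_i\max\{x(N_i),y(N_i)\}$. Every nonempty $E_k$ lies in some $N_i$, so $y(E_k)\le f(w)$.

The fiber $\mathcal T^{(1)}_{\cdot jk}$ is uniform when $j\notin E_k$, and $\mathcal T^{(3)}_{ij\cdot}$ is uniform when $j\notin N_i$. Hence every column of each stochastic matrix

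$$z'\mapsto\mathcal T^{(1)}yz',\qquad z'\mapsto\mathcal T^{(2)}xz',\qquad x'\mapsto\mathcal T^{(3)}x'y,\qquad y'\mapsto\mathcal T^{(3)}xy'$$

dominates $1-f(w)$ times the uniform distribution. In particular, each matrix multiplies $\delta$-distances by at most $f(w)$.

The same domination gives $(\mathcal T^{(1)}yz)(N_i)\le f(w)+\eta$, and likewise for the second block. Using $o(N_i)\le\eta$, we obtain

$$f(\Phi(w))\le(1-\alpha_*)f(w)+\eta.$$

So $\limsup_t f(w_t)\le\eta/\alpha_*$ along every orbit.

We have $ab<1-\alpha_*$ and $c(a+b+2ab)<4$. The hypothesis therefore implies $\Lambda(\eta^2/\alpha_*^2)<1$ and $\eta/\alpha_*<1$. Choose $u\in(\eta/\alpha_*,1)$ with $\Lambda(u^2)<1$. Any two orbits eventually satisfy $f\le u$. From then on, changing one argument of each bilinear term at a time gives

$$d(w_{t+1},w'_{t+1})\le\begin{pmatrix}0&a&au\\b&0&bu\\cu&cu&0\end{pmatrix}d(w_t,w'_t).$$

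This matrix is diagonally similar to $M_{u^2}$, so its spectral radius is below $1$. Taking $w'_t$ to be a fixed solution proves geometric convergence from every start, and hence uniqueness. ∎

## REFERENCES

[1] X. Li, Y. Ye, and M. K. Ng, "MultiVCRank with applications to image retrieval," *IEEE Trans. Image Process.*, 2016, doi:10.1109/TIP.2016.2522298.

[2] M. K. Ng, X. Li, and Y. Ye, "MultiRank: Co-ranking for objects and relations in multi-relational data," in *Proc. ACM SIGKDD*, 2011.

[3] X. Li, M. K. Ng, and Y. Ye, "HAR: Hub, authority and relevance scores in multi-relational data for query search," in *Proc. SIAM Int. Conf. Data Mining*, 2012.

[4] W. Li and M. K. Ng, "On the limiting probability distribution of a transition probability tensor," *Linear Multilinear Algebra*, vol. 62, pp. 362–385, 2014.

[5] D. F. Gleich, L.-H. Lim, and Y. Yu, "Multilinear PageRank," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

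[6] W. Li, D. Liu, M. K. Ng, and S.-W. Vong, "The uniqueness of multilinear PageRank vectors," *Numer. Linear Algebra Appl.*, vol. 24, 2017.

[7] D. Fasino and F. Tudisco, "Ergodicity coefficients for higher-order stochastic processes," *SIAM J. Math. Data Sci.*, vol. 2, 2020, arXiv:1907.04841.

[8] A. Gautier, F. Tudisco, and M. Hein, "The Perron–Frobenius theorem for multihomogeneous mappings," *SIAM J. Matrix Anal. Appl.*, vol. 40, 2019.

[9] F. Arrigo and F. Tudisco, "Multi-dimensional, multilayer, nonlinear and dynamic HITS," in *Proc. SIAM Int. Conf. Data Mining*, 2019, arXiv:1809.08004.

[10] D. J. Aldous and A. Bandyopadhyay, "A survey of max-type recursive distributional equations," *Ann. Appl. Probab.*, vol. 15, 2005.

[11] T. Mach, A. Sturm, and J. M. Swart, "Recursive tree processes and the mean-field limit of stochastic flows," *Electron. J. Probab.*, vol. 25, 2020.

[12] J. Pearl, "Asymptotic properties of minimax trees and game-searching procedures," *Artificial Intelligence*, vol. 14, 1980.
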